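\documentclass[12pt]{extarticle}
\usepackage[a4paper, total={7in, 9in}]{geometry}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{question}{Question}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Bias of Cryptographic Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ENCORE protocol of Cooper and Fickes randomizes the states of an ergodic Markov chain so that their stationary distribution becomes dyadic, and then applies a Huffman code. Its security analysis asserts that the bias of the $j$-th encoded bit decays exponentially, and asks whether concentrated codeword lengths permit stronger bounds. We show that the bias need not decay at all, and determine how much can remain. If the mixing time is $\tau$ and the codeword length has mean $L$ and mean deviation $d$, then the long-run average absolute bias $\bar\beta$ satisfies
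\[
1-h\left(\frac{1-\bar\beta}{2}\right)\le \frac{\log_2(1+\tau d)+11}{L},
\]
where $h$ is binary entropy. For chains started from a fixed state, this is asymptotically best possible as $\tau d\to\infty$, even when lengths differ by one bit, and even when $\tau=2$. Under Doeblin's condition the bias does vanish. For a fixed Doeblin constant at most $2/3$ and lengths within a fixed positive distance of their maximum $M$, its worst-case order is exactly $(M/j)^{3/4}$ for $j$ between constant multiples of $M$ and $M^3$.
\end{abstract}

\section{Introduction}

Huffman coding turns independent samples from a dyadic distribution into fair coin tosses. Cooper and Fickes \cite{CF} build on this fact in their protocol ENCORE, which makes the stationary distribution of a Markov source dyadic before encoding it. Their main security statement \cite[Proposition 3.7]{CF} is that the $j$-th encoded bit $Z_j$ satisfies
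\begin{equation}\label{eq:claim}
\left|\Pr[Z_j=0]-\frac12\right|\le \frac{2\exp(-\lfloor j/(2M-m)\rfloor/\tau)}{1-e^{-1/\tau}},
\end{equation}
where $\tau$ is the mixing time and $m,M$ are the extreme codeword lengths. Their Question 4 asks whether more is true when the probabilities of the states, and hence the lengths, are concentrated.

In the next section we give a five-state counterexample to \eqref{eq:claim}. The obstacle is that a chain can forget how many \emph{symbols} it has emitted while remembering how many \emph{bits} it has emitted, modulo some integer. The rest of the paper determines what can be put in place of \eqref{eq:claim}.

Let $\bar\beta$ be the long-run average of $|2\Pr[Z_j=0]-1|$. An adversary who knows only the source and its initial distribution can thus guess a fraction $(1+\bar\beta)/2$ of the stream. In Section \ref{Sec:Upper} we prove the inequality displayed in the abstract, for every ergodic source and initial distribution. Its left side is the rate-distortion function of a fair coin \cite{CT}. In effect, the adversary can do no better than someone who is given $\log_2(1+\tau d)+11$ bits of advice about every codeword. For a stationary start we also obtain $\bar\beta\le\sqrt{2\ln L/L}$, whatever the mixing time.

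Section \ref{Sec:Lower} contains the main construction. Prescribe bounds $\tau\le T$ and $M-m\le w$, where $T\ge2$, $w=o(L)$, and $\log_2(Tw)$ tends to infinity without exceeding $L$. We build sources obeying these bounds which, from any fixed initial state, attain the inequality up to a factor $1+o(1)$. In particular, when $\log(Tw)=o(L)$, the largest possible bias is
\[
\bar\beta=(1+o(1))\sqrt{\frac{2\ln (Tw)}{L}}.
\]
For $w=1$ the examples can be chosen so that states of total mass $1-o(1)$ are exactly equiprobable. This answers Question 4 as far as long-run bias is concerned: concentration helps, but in the worst case only through the logarithm of $\tau d$. We also show that the bound for a stationary start is sharp up to a factor $4+o(1)$.

These examples rely on forbidden transitions, so one might hope to recover \eqref{eq:claim} for chains with uniformly positive transitions. Section \ref{Sec:Doeblin} shows that it fails even when every transition probability is between $2/3$ and $4/3$ of its value for independent sampling, and $M-m=1$. The bias can then be of order $(M/j)^{3/4}$ until $j$ is of order $M^3$. We prove a matching upper bound under Doeblin's condition with $M-m$ bounded. Section \ref{Sec:Questions} lists some remaining problems. All of our results concern the Huffman-coded stream, before ENCORE interleaves it with the reconstruction data, and all of the examples are designed worst cases.

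Earlier work on the randomness of compressed data measures different quantities. The overall frequency of ones in Huffman output is studied in \cite{MDK,ABM}; for ENCORE that frequency is exactly $1/2$. Visweswariah, Kulkarni and Verd\'u \cite{VKV} and Han \cite{Han} show that asymptotically optimal codes have nearly uniform output in normalized divergence. For a dyadic Markov source, such entropy counting bounds the left side of our inequality by $I(X_1;X_2)/L$, where $X_1,X_2$ are consecutive stationary states. This ratio can be $1/2$ with $\tau=2$ (take half-overlapping blocks of fair bits), so it gives no useful bound in terms of mixing. A different lattice effect, in the redundancy of codes for Markov sources, is analyzed in \cite{MS}. The classical tools we use are credited where they appear.

\section{The Encoded Stream}\label{Sec:Stream}

Let $X_1,X_2,\ldots$ be an irreducible aperiodic Markov chain on a finite set $\Omega$, $|\Omega|\ge 2$, with transition matrix $P$ and stationary distribution $\sigma$. The law of $X_1$ is arbitrary unless specified. Let $C$ be a Huffman code for $\sigma$, with lengths $\ell(\omega)$ ranging from $m$ to $M$, and put $\pi(\omega)=2^{-\ell(\omega)}$. Fix a stochastic matrix $B$ with $\sigma B=\pi$. Given the chain, draw $Y_t$ from row $X_t$ of $B$, independently for each $t$. We call these data a \emph{source}. Its encoded stream is $Z_1Z_2\cdots=C(Y_1)C(Y_2)\cdots$, and we write
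\[
\beta_j=\E(-1)^{Z_j},\qquad \bar\beta=\lim_{J\to\infty}\frac1J\sum_{j\le J}|\beta_j|.
\]
The limit exists by Lemma \ref{Lem:Info}. ENCORE places further conditions on $B$, which our upper bounds do not need.

A source is \emph{dyadic} if $\sigma=\pi$ and $B$ is the identity, and we then identify states with codewords. All our examples are dyadic, so they satisfy every condition of ENCORE. Any complete prefix code is a Huffman code for its own distribution $2^{-\ell}$, as one sees by merging siblings from the deepest level upward.

Let $\Delta(t)$ be the largest total variation distance between a row of $P^t$ and $\sigma$. As in \cite{CF}, $\tau$ is the least $t$ with $\Delta(t)\le 1/(2e)$; then $\Delta(k\tau)\le e^{-k}$ for integers $k\geq 1$ \cite[Chapter 4]{LPW}. Entropies and $\log$ are in base $2$. Set
\[
L=\E_\pi\ell=H(\pi),\qquad d=\min_{a\in\Z}\E_\pi|\ell-a|\le M-m,
\]
and, for $0\le b\le1$,
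\[
\kappa(b)=1-h\left(\frac{1-b}2\right)=\frac1{\ln2}\sum_{k\ge1}\frac{b^{2k}}{2k(2k-1)}.
\]
The function $\kappa$ is increasing and convex, and $\kappa(b)/b^2$ increases continuously from $1/(2\ln 2)$ to $1$.

We identify the bits $0,1$ with the signs $+1,-1$. For $i\ge0$, let $\chi_i(\omega)$ be the sign of bit $i+1$ of $C(\omega)$, or $0$ if there is no such bit. Under $\pi$ the two children of a vertex of the code tree are equally likely, so $\chi_0,\chi_1,\ldots$ are martingale differences bounded by $1$.

\begin{prop}\label{Prop:Five}
There is a dyadic source with five states, $\tau=2$ and $X_1\sim\sigma$, for which $\Pr[Z_j=0]$ tends to $13/24$ along odd $j$ and to $11/24$ along even $j$.
\end{prop}
\begin{proof}
The states are $00,01,10,110,111$. From $110$ move to $111$. From any other state move to $00,01,10,110$ with probabilities $2/7,2/7,2/7,1/7$. The distribution $\sigma=(1/4,1/4,1/4,1/8,1/8)$ is stationary. After $t\ge1$ steps the chain is at $111$ with some probability $p_t$, and is otherwise distributed proportionally to $\sigma$. Since $p_1\in\{0,1\}$ and $p_{t+1}=(1-p_t)/7$, we get $\Delta(t)=7^{2-t}/8$ and $\tau=2$.

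With probability $7/8$ we have $X_1\ne111$. The stream is then a concatenation of independent blocks $00,01,10,110111$ with probabilities $2/7,2/7,2/7,1/7$. Cut it into pairs of bits. On average a block contains $9/7$ pairs, of which $5/7$ begin with $0$ and $4/7$ end with $0$. By the renewal theorem, the probability of a $0$ tends to $5/9$ at odd positions and $4/9$ at even positions. If $X_1=111$, the same stream is delayed by three bits and these limits are exchanged. Finally, $\frac78\cdot\frac59+\frac18\cdot\frac49=\frac{13}{24}$.
\end{proof}

The argument for \eqref{eq:claim} in \cite{CF} couples the chain with an independent sequence separately at each time. These couplings need not combine into a coupling of the two processes, and this is where it breaks down.

\section{Bounding the Permanent Bias}\label{Sec:Upper}

\begin{definition}
A \emph{phase} modulo $q$ is a map $g:\Omega\to\Z_q$ such that $g(X_{t+1})=g(X_t)+\ell(Y_t)$ for every possible transition.
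\end{definition}

This is the shift function of lattice Markov renewal theory; see \cite{Als}. We first show that phases are the only cause of permanent bias.

\begin{lemma}\label{Lem:Info}
The limit $\bar\beta$ exists. Moreover, there are an integer $q\ge 1$ and a phase $g$ modulo $q$ with the following property. Let $G_1=g(X_1)$, and let $G=g(X)$ with $X\sim\sigma$ independent of $X_1$. Then
\[
L\,\kappa(\bar\beta)\le I(G;G-G_1)\qquad\text{and}\qquad \max_s\Pr[G=s]\le L/q.
\]
\end{lemma}
\begin{proof}
As each bit is emitted, record the triple $(x,y,i)$, where $x$ is the current state, $y$ is its transform, and $i\in\{0,\ldots,\ell(y)-1\}$ counts the bits of $C(y)$ emitted earlier. This gives an irreducible Markov chain on the triples with $B(x,y)>0$, with stationary probabilities $\sigma(x)B(x,y)/L$. Let $q$ be its period, and label its cyclic classes by $\Z_q$ so that each step adds $1$. The triples $(x,y,0)$ with a given $x$ have a common predecessor, so they share a class $g(x)$. Thus $(x,y,i)$ has class $g(x)+i$, and $g$ is a phase.

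Let $(X^*,Y^*,i^*)$ be a stationary triple independent of $X_1$. Let $Z^*$ be its bit, and let $V$ be the preceding $i^*$ bits of $C(Y^*)$. The class $\Theta=g(X^*)+i^*$ is uniform. Hence $\Pr[G=s]/L=\Pr[\Theta=s,\,i^*=0]\le1/q$.

The convergence theorem for periodic chains gives
\[
\beta_j-\E\big[(-1)^{Z^*}\mid \Theta-G_1=j-1\big]\longrightarrow0,
\]
so $\bar\beta$ exists. Since $\Theta-G_1$ is uniform and is determined by $V$ and $F^*=g(X^*)-G_1$, Jensen's inequality yields
\[
\kappa(\bar\beta)\le1-H(Z^*\mid\Theta-G_1)\le1-H(Z^*\mid V,F^*).
\]
Now draw $Y$ from row $X$ of $B$, and put $F=G-G_1$. For every internal vertex $v$ of the code tree, bit $z$ and residue $f$,
\[
\Pr[V=v,\ Z^*=z,\ F^*=f]=\frac1L\Pr[C(Y)\text{ begins with }vz,\ F=f].
\]
The chain rule along the tree (the leaf entropy identity, cf.~\cite{RM}) therefore gives $H(Y\mid F)=L\,H(Z^*\mid V,F^*)$. As $H(Y)=L$, we obtain $L\kappa(\bar\beta)\le I(Y;F)$. This is at most $I(G;F)$, because $Y$ and $F$ are independent given $G$.
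\end{proof}

The modulus $q$ may be very large, but a rapidly mixing chain cannot spread its phase over many residues.

\begin{lemma}\label{Lem:PhaseEntropy}
If $g$ is a phase and $G=g(X)$ with $X\sim\sigma$, then $H(G)\le\log(1+\tau d)+11$.
\end{lemma}
\begin{proof}
Put $\rho=1+\tau d$, and let $a$ attain the minimum defining $d$. Run the chain from stationarity for $t=k\tau$ steps. Then
\[
g(X_{t+1})-g(X_1)-ta\equiv\sum_{u=1}^t(\ell(Y_u)-a)\pmod q.
\]
By Markov's inequality, the sum exceeds $4^k\rho$ in absolute value with probability at most $k4^{-k}\le2^{-k}$. The law of $(X_1,X_{t+1})$ is within $e^{-k}\le 2^{-k}$ of $\sigma\times\sigma$. Passing to the product law and fixing the best first coordinate, we find a set $A_k$ of at most $3\cdot4^k\rho$ residues with $\Pr[G\notin A_k]\le2^{1-k}$.

Let $N$ be the least $k\ge1$ with $G\in A_k$. Then $\E N\le3$, and comparison with the distribution $2^{-k}$ gives $H(N)\le\E N$. Therefore
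\[
H(G)\le H(N)+\E\log(3\cdot4^N\rho)\le 9+\log3+\log\rho.\qedhere
\]
\end{proof}

\begin{theorem}\label{Thm:Upper}
Every source, with any initial distribution, satisfies
\[
L\,\kappa(\bar\beta)\le\log(1+\tau d)+11.
\]
If $X_1\sim\sigma$, then also $L\kappa(\bar\beta)\le\log L$, and so $\bar\beta\le\sqrt{2\ln L/L}$.
\end{theorem}
\begin{proof}
The first claim follows from the two lemmas and $I(G;G-G_1)\le H(G)$. If $X_1\sim\sigma$, then $H(G_1)\ge\log(q/L)$ by Lemma \ref{Lem:Info}. Hence $I(G;G-G_1)=H(G-G_1)-H(G_1)\le\log L$.
\end{proof}

\section{Attaining the Bound}\label{Sec:Lower}

We want the stream to be a noisy copy of a periodic sequence $z$, although each codeword must have law exactly $\pi$ in stationarity. To arrange this, we divide the cube into equal parts, each correlated with one window of $z$.

The next lemma adapts the soft covering argument of Wyner \cite{Wyn} and Han and Verd\'u \cite{HV}. Windows of one random string are a familiar codebook in lossy compression \cite{Kon}. Here the parts must be exactly equal, and the period may be much shorter than the window.

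\begin{lemma}\label{Lem:Cover}
Fix $0<\eps<1$. Let $q=2^r$ with $1\le r\le n$, and define $b\in(0,1)$ by $n\kappa(b)=(1-\eps)r$. There are signs $(z_s)_{s\in\Z_q}$ and a map $g:\{\pm1\}^n\to\Z_q$ with fibers of equal size such that, for uniform $x$,
\[
\E\sum_{i=0}^{n-1}x_i\,z_{g(x)+i}\ge(1-o(1))\,bn.
\]
The error term tends to zero as $q\to\infty$, uniformly in $n$.
\end{lemma}
\begin{proof}
Note that $(1-\eps)r\le nb^2\le2\ln q$. For $s\in\Z_q$, let $\nu_s$ be the distribution with density
\[
f_s(x)=\prod_{i=0}^{n-1}(1+b\,x_iz_{s+i})
\]
relative to uniform measure. Under $\nu_s$, the signs $x_iz_{s+i}$ are independent with mean $b$.

We first choose $z$. For $u\ne0$,
\[
\E_x f_sf_{s+u}=\prod_{i=0}^{n-1}(1+b^2z_{s+i}z_{s+i+u}).
\]
Let $z$ be uniformly random. As $a$ ranges over $q/2$ consecutive residues, the signs $z_az_{a+u}$ are independent and fair. Indeed, a nonempty subproduct has mean zero unless its index set is invariant under adding $u$. Since $q$ is a power of two, such a set is also invariant under adding $q/2$, which is impossible here.

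If $n\le q/2$, it follows that $\E_z\E_xf_sf_{s+u}=1$. Otherwise each residue $a$ occurs $n_a\le3n/q$ times among $s,\ldots,s+n-1$. Use $1+y\le e^y$, split $\Z_q$ into two halves, and apply Cauchy--Schwarz to get
\[
\E_z\E_xf_sf_{s+u}\le\prod_a\cosh(2b^2n_a)^{1/2}\le\exp\Big(b^4\sum_an_a^2\Big)\le\exp\left(\frac{12\ln^2q}{q}\right).
\]
We may thus fix $z$ so that the average of $\E_xf_sf_{s'}$ over $s\ne s'$ is at most $1+o(1)$.

Under $\nu_s$, the variable $\log f_s$ has mean $(1-\eps)r$ and variance
\[
n\,\frac{1-b^2}4\log^2\frac{1+b}{1-b}=O(nb^2)=O(r).
\]
By Chebyshev's inequality, $\nu_s[f_s>q^{1-\eps/2}]=o(1)$. Consequently
\[
\tilde f=\frac1q\sum_sf_s\mathbf 1[f_s\le q^{1-\eps/2}]
\]
satisfies $\E\tilde f=1-o(1)$ and $\E\tilde f^2\le q^{-\eps/2}+1+o(1)$. So $\E|\tilde f-1|=o(1)$, and the mixture $q^{-1}\sum_s\nu_s$ is at total variation distance $\delta=o(1)$ from uniform.

Draw $S$ uniformly from $\Z_q$, draw $x'$ from $\nu_S$, and couple $x'$ with a uniform $x$ so that $\Pr[x\ne x']=\delta$. Write $\Gamma_s(x)=\sum_ix_iz_{s+i}$. Then $\E\Gamma_S(x')=bn$ and $\|\Gamma_S(x')\|_2\le bn+\sqrt n$. Hoeffding's inequality and a union bound give $\|\max_s|\Gamma_s(x)|\|_2=O(\sqrt{nr})$. Both norms are $O_\eps(bn)$, so Cauchy--Schwarz yields
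\[
\E\Gamma_S(x)\ge bn-O_\eps(\sqrt\delta\,bn).
\]
Finally, split each residue into $2^n/q$ equally likely copies. The joint law of $x$ and the copy of $S$, multiplied by $2^n$, is a doubly stochastic matrix. By the Birkhoff--von Neumann theorem it is an average of permutation matrices. One of them has expected score at least $\E\Gamma_S(x)$, and it defines $g$.
\end{proof}

We next build a chain which has $g$ as a phase. A phase that performed a random walk with small steps would mix in time quadratic in $q$, losing a factor of two in the final result. We instead give it a persistent speed, an idea from the nonreversible sampler of Diaconis, Holmes and Neal \cite{DHN}.

Let $D=2^k$ with $2\le D\le q$. A codeword consists of a \emph{payload} $x\in\{\pm1\}^n$, a \emph{speed} $v\in\{0,\ldots,D-1\}$ written in $k$ bits, and $v$ arbitrary filler bits. This is a complete prefix code with lengths $n+k+v$. The next codeword is chosen as follows.
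\begin{enumerate}
\item Its payload is uniform on $g^{-1}(g(x)+n+k+v)$.
\item With probability $\eta=D/q$ its speed is \emph{refreshed}, that is, drawn uniformly. Otherwise it is $v$.
\item Its filler bits are fresh fair bits.
\end{enumerate}

\begin{lemma}\label{Lem:Mix}
These rules define an ergodic dyadic source with phase $g(x)$. If $D=q$, then $\tau\le2$. In general, $\tau=O((q/D)\log q)$.
\end{lemma}
\begin{proof}
Rule 1 says that $g(x)$ is a phase. Under $\pi$ the pair (phase, speed) is uniform, and a transition preserves this. After any transition, the state has law $\pi$ conditioned on this pair. So $\pi$ is stationary, and it suffices to show that the pair mixes. If $D=q$, the pair is exactly uniform after two steps.

Suppose $D<q$, so that $\eta\le1/2$. Let $v_1,v_2,\ldots$ be the refreshed speeds, and let $U_i$ be the number of codewords for which $v_i$ is kept. All these variables are independent, and each $U_i$ is geometric with mean $1/\eta$. Condition on the refresh times, and suppose at least $N+1$ refreshes have occurred. The current speed is then uniform. The phase is $\sum_{i\le N}v_iU_i$ plus a term which, jointly with the current speed, is independent of $v_1,\ldots,v_N$. By Cauchy--Schwarz and Parseval's identity, the distance of the pair from uniform is at most
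\begin{equation}\label{eq:fourier}
\frac12\Bigg(\sum_{\zeta^q=1,\ \zeta\ne1}\ \prod_{i=1}^N\ \prod_{a=0}^{k-1}\frac{|1+\zeta^{2^aU_i}|^2}4\Bigg)^{1/2}.
\end{equation}

Fix $\zeta$. Some power of two not exceeding $q/2$ raises $\zeta$ to $-1$. Write this power as $2^au$, with $0\le a\le k-1$ and $u\le q/D$ a positive integer. The function $F(t)=|1+\zeta^{2^at}|^2/4$ satisfies $1-F(t+u)=F(t)$. Also
\[
\Pr[U_1=t+u]=(1-\eta)^u\Pr[U_1=t]\ge\tfrac14\Pr[U_1=t]\qquad(t\ge1).
\]
Hence $1-\E F(U_1)\ge\frac14\E F(U_1)$, that is, $\E F(U_1)\le4/5$. Keep only this factor of the inner product in \eqref{eq:fourier} and average over the refresh times. Markov's inequality bounds the chance of too few refreshes, giving
\[
\Delta(t)\le\frac{N+1}{\eta t}+\frac12\sqrt{q(4/5)^N}\qquad\text{for all }N\ge1.
\]
Thus $\Delta(t)\to0$, which proves ergodicity, and a choice $N=O(\log q)$ gives the bound on $\tau$.
\end{proof}

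To compute the bias, consider any dyadic source with a phase $g$ modulo $q$. If codeword $t$ begins at bit $j$, then $j-1\equiv g(X_t)-g(X_1)$. For any signs $(z_a)_{a\in\Z_q}$ and any $s$, the ergodic theorem and bounded convergence therefore give
\begin{equation}\label{eq:corr}
\bar\beta\ \ge\ \lim_{J\to\infty}\frac1J\sum_{j\le J}z_{s+j-1}\beta_j=\frac1L\,\E\sum_{i\ge0}\chi_i(X)\,z_{s+g(X)-g(X_1)+i},
\end{equation}
where $X\sim\pi$ is independent of $X_1$.

\begin{theorem}\label{Thm:Lower}
Let $(n,w,T)$ run through triples of positive integers with
\[
T\ge2,\qquad w=o(n),\qquad Tw\to\infty,\qquad Tw\le2^n.
\]
For all but finitely many of them there are dyadic sources with $L=(1+o(1))n$, $M-m\le w$ and $\tau\le T$ such that, from every fixed initial state,
\[
L\,\kappa(\bar\beta)=(1+o(1))\log(Tw).
\]
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{Thm:Upper}. Put $R=\log(Tw)$, and let $D$ be the largest power of two not exceeding $w+1$. If $T\le R^3$, take $q=D$. Otherwise let $q$ be the largest power of two not exceeding $DT/R^2$. In both cases $\log q=(1+o(1))R$, and eventually $D\le q\le2^n$.

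Fix $\eps$, take $z$ and $g$ from Lemma \ref{Lem:Cover}, and form the source above. It has $M-m=D-1\le w$ and $L=(1+o(1))n$. By Lemma \ref{Lem:Mix}, $\tau\le2$ in the first case and $\tau=O(T/R)$ in the second, so eventually $\tau\le T$.

Apply \eqref{eq:corr} with $s=g(X_1)$. For $i\ge n$, the variable $\chi_i(X)$ has mean zero given the payload, so these terms vanish. The others give $\bar\beta\ge(1-o(1))b$. Since $\kappa(b)/b^2$ is positive and uniformly continuous on $[0,1]$,
\[
L\kappa(\bar\beta)\ge(1-o(1))\,n\kappa(b)=(1-\eps-o(1))R.
\]
Letting $\eps$ tend to zero sufficiently slowly completes the proof.
\end{proof}

For example, $T=2$ and $w=\lfloor n/\log n\rfloor$ give $\bar\beta\sim\sqrt{2\ln L/L}$, although $X_{t+2}$ is exactly independent of $X_t$. At the other extreme, $w=1$ and $T=2^n$ give $\bar\beta\to1$. An adversary who has read the first codeword can then predict almost all later bits. The next statement imposes the concentration hypothesis of \cite[Question 4]{CF} in a strong form.

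\begin{cor}\label{Cor:Conc}
When $w=1$, the sources in Theorem \ref{Thm:Lower} can be chosen so that states of total mass $1-o(1)$ have the same probability, and all other states have half that probability.
\end{cor}
\begin{proof}
Choose integers $c\to\infty$ with $c=o(\log T)$, and start from the source for $T'=\lfloor T/4^c\rfloor$. Insert $c$ fresh fair \emph{gate} bits after the speed in each codeword. Unless they are all zero, omit the filler and pass the speed on unchanged. As before, choose the next payload uniformly subject to the phase advancing by the length of the current codeword.

The new code is complete and has two consecutive lengths, the longer of which has mass $2^{-c-1}$. Up to a fixed rotation of the phase, the pair (phase, speed) makes one step of the old chain at an all-zero gate, and stays put otherwise. Hence the new $\pi$ is stationary. Within $O(2^cT')$ steps, at least $3T'$ all-zero gates occur with probability at least $0.9$. As $0.1+e^{-3}<1/(2e)$, the mixing time is $O(2^cT')$, which is eventually at most $T$. The evaluation of \eqref{eq:corr} is unchanged, $L\sim n$, and $\log T'\sim\log T$.
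\end{proof}

In these sources the stationary phase is uniform, so a stationary start would average the bias away. Giving the phase an atom prevents this.

\begin{prop}\label{Prop:Stat}
There are dyadic sources with $X_1\sim\sigma$, $\tau\le2$, $L\to\infty$ and $M/m\to1$ for which
\[
\bar\beta\ge\left(\frac14-o(1)\right)\sqrt{\frac{2\ln L}{L}}.
\]
\end{prop}
\begin{proof}
Let $q=2^r$ be within a factor of two of $n/\log n$, and take $z,g$ from Lemma \ref{Lem:Cover}. A codeword consists of a payload $x$, two bits $f,f'\in\{0,1\}$, a residue $s'$ written in $r$ bits, and fewer than $q$ arbitrary filler bits. Put $G=f\,g(x)$ and $G^+=f's'$. The number of filler bits is the one which makes the total length congruent to $G^+-G$ modulo $q$. This is a complete prefix code. Under $\pi$, the variables $G$ and $G^+$ are independent, and each is an equal mixture of the point mass at $0$ and the uniform law.

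Draw the next codeword from $\pi$ conditioned on its $G$ being the current $G^+$. Then $\pi$ is stationary, $G$ is a phase, and $\Delta(2)=0$.

Use \eqref{eq:corr} with $s=0$. The uniform component of the initial phase contributes nothing, since each $\chi_i$ has mean zero. So $L\bar\beta\ge\frac12\E\sum_i\chi_i(X)z_{G+i}$. In the last expectation, the payload contributes zero on $f=0$ and at least $(\frac12-o(1))bn$ on $f=1$. The bit $f$ contributes at least $-1$, and later bits contribute zero. Thus $\bar\beta\ge(\frac14-o(1))b$, where $b\sim\sqrt{2(1-\eps)\ln n/n}$. Let $\eps\to0$ slowly.
\end{proof}

\section{Sources Which Regenerate}\label{Sec:Doeblin}

A source satisfies \emph{Doeblin's condition} with constant $\eps\in(0,1)$ if $P(x,x')\ge\eps\,\sigma(x')$ for all $x,x'$. Its phases are then constant. However, the position of a codeword in the stream still carries some information about the length of its predecessor. The next lemma measures how quickly this information fades.

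Let $\lambda$ be the law of $\ell$ under $\pi$, and let $a$ be a most likely length.

\begin{lemma}\label{Lem:Smooth}
Suppose $M-m\le w$. Let $r\ge4$, let $p$ be the $r$-fold convolution of $\lambda$, and let $s\ne0$ satisfy $\lambda(a+s)>0$. Then $p_s(x)=p(x-s)-p(x)$ satisfies
\[
\left\|\left(1+\frac{|x-rL|}{\sqrt r}\right)p_s(x)\right\|_{\ell^2(\Z)}=O_w\left((r\lambda(a+s))^{-3/4}\right).
\]
\end{lemma}
\begin{proof}
Put $\phi(\theta)=\E_\pi e^{\ii\theta(\ell-L)}$ and
\[
\Phi(\theta)=\sum_xp_s(x)e^{\ii\theta(x-rL)}=(e^{\ii s\theta}-1)\phi(\theta)^r.
\]
Let $y=|e^{\ii s\theta}-1|$ and $\gamma=\lambda(a)\lambda(a+s)\ge\lambda(a+s)/(w+1)$. For independent lengths $\ell,\ell'$,
\[
1-|\phi|^2=\E[1-\cos\theta(\ell-\ell')]\ge\gamma y^2.
\]
Also, by Cauchy--Schwarz,
\[
|\phi'|=\big|\E(\ell-L)(e^{\ii\theta(\ell-L)}-\phi)\big|\le w\sqrt{1-|\phi|^2}.
\]
Using $|\phi|^{r-1}\le e^{-3r(1-|\phi|^2)/8}$ and $\sqrt t\,e^{-rt/8}\le2/\sqrt r$, we obtain
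\[
|\Phi|\le y\,e^{-r\gamma y^2/2},\qquad |\Phi'|\le w(1+2\sqrt r\,y)\,e^{-r\gamma y^2/4}.
\]
For $c>0$ and $k\in\{0,1\}$, the mean of $y^{2k}e^{-cy^2}$ over a period is $O(c^{-k-1/2})$. Since $\gamma\le1$, it follows that $\|\Phi\|_2+r^{-1/2}\|\Phi'\|_2=O_w((r\gamma)^{-3/4})$. Parseval's identity completes the proof.
\end{proof}

\begin{theorem}\label{Thm:DoeblinUpper}
If a source satisfies Doeblin's condition with constant $\eps$ and has $M-m\le w$, then for every initial distribution and every $j\ge1$,
\[
|\beta_j|=O_{\eps,w}\left(\left(\frac Mj\right)^{3/4}\left(1+\frac j{M^3}\right)^{1/4}\right).
\]
\end{theorem}
\begin{proof}
Implied constants depend on $\eps$ and $w$. Put $r=\lfloor\eps^2j/(4M)\rfloor$. We may assume $r\ge4$, since $|\beta_j|\le1$.

We use the usual splitting construction \cite{AN}. Write $P(x,x')=\eps\sigma(x')+(1-\eps)R(x,x')$, where $R$ is stochastic and $\sigma R=\sigma$. At each transition toss a coin with heads probability $\eps$. On heads, begin a new \emph{run} with a sample from $\sigma$; on tails, use $R$. The runs after the first are independent and identically distributed. Call one of these a \emph{singleton} if it has one symbol.

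The symbols with even indices form singletons independently, each with probability $\eps^2$. At least $\lfloor(j-1)/M\rfloor$ symbols precede bit $j$. By Chebyshev's inequality, the $r$-th singleton therefore ends before bit $j$ with probability $1-O(1/r)$.

Let $S$ be the total length of the first $r$ singletons; it has the law $p$ of Lemma \ref{Lem:Smooth}. Let the $k$-th run after the $r$-th singleton be preceded by $S+A_k$ bits. For each $k$, the variables $S$, $A_k$ and that run are independent. Moreover, $A_{k+1}-A_k\ge m\ge M/(w+1)$.

Let $Y'_0,Y'_1,\ldots$ be the transforms of a stationary $R$-chain with marginal $\sigma$, independent of $(A_k)$, and put $N_u=\sum_{t<u}\ell(Y'_t)$. Each $Y'_t$ has law $\pi$. A run has more than $u$ symbols with probability $(1-\eps)^u$, so
\begin{equation}\label{eq:runs}
\beta_j=O(1/r)+\sum_{u\ge0}(1-\eps)^u\sum_{k\ge1}\E\sum_{i=0}^{M-1}\chi_i(Y'_u)\,p(j-1-A_k-N_u-i).
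\end{equation}

If $N_u$ were replaced by the constant $ua$, every expectation would vanish. Make this replacement one summand at a time. At each step, split according to the value $a+s\ne a$ of the length being replaced and the value $N$ of the sum after replacement. For fixed $u$, this expresses the sum over $k$ as $O(u^2)$ pieces of the form
\[
\sum_k\E\Big[\mathbf 1_{\mathcal E}\sum_{i=0}^{M-1}\chi_i(Y'_u)\,p_s(j-1-A_k-N-i)\Big],
\]
where $\mathcal E$ depends only on $(Y'_t)$ and $\Pr[\mathcal E]\le\lambda(a+s)$.

Azuma's inequality gives $\|\sum_ic_i\chi_i\|_{L^4(\pi)}=O(\|c\|_2)$. Conditioning on $(A_k)$ and applying H\"older's inequality, we bound each piece by
\[
O\big(\lambda(a+s)^{3/4}\big)\ \E\sum_k\|p_s\|_{\ell^2(I_k)},
\]
where $I_k$ is the interval of $M$ integers ending at $j-1-A_k-N$.

Put $\Lambda=M+\sqrt r$ and $\psi(x)=1+|x-rL|/\Lambda$. The weight $\psi$ varies by at most a factor of two on each $I_k$. The spacing of the $A_k$ shows that these intervals have bounded overlap and that $\sum_k\max_{I_k}\psi^{-2}=O(\Lambda/M)$. By Cauchy--Schwarz and Lemma \ref{Lem:Smooth},
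\[
\sum_k\|p_s\|_{\ell^2(I_k)}=O\big(\sqrt{\Lambda/M}\,\|\psi p_s\|_2\big)=O\big(\sqrt{\Lambda/M}\,(r\lambda(a+s))^{-3/4}\big).
\]
The powers of $\lambda(a+s)$ cancel. Since $\sum_uu^2(1-\eps)^u$ converges, \eqref{eq:runs} gives $|\beta_j|=O(r^{-3/4}(1+\sqrt r/M)^{1/2})$, as required.
\end{proof}

The exponent $3/4$ cannot be improved, even for chains which mix in one step.

\begin{theorem}\label{Thm:DoeblinLower}
There are absolute constants $c,K>0$ with the following property. For all positive integers $M,j$ with $KM\le j\le cM^3$, there is a dyadic source with lengths $M-1$ and $M$, with $X_1\sim\sigma$ and $\tau=1$, such that
\[
\frac23\le\frac{P(\omega,\omega')}{\sigma(\omega')}\le\frac43\quad\text{for all }\omega,\omega',\qquad\text{and}\qquad|\beta_j|\ge c\left(\frac Mj\right)^{3/4}.
\]
\end{theorem}
\begin{proof}
Put $n=M-2$ and $N=j/M$; both are large if $K$ is large and $c$ is small. A codeword consists of a payload $x\in\{\pm1\}^n$, a bit $v\in\{0,1\}$, and $v$ filler bits. We will choose $0\le i_1<i_2\le n$ with $k=i_2-i_1$ odd. Let $F(x)$ be the sign of $\sum_{i_1\le i<i_2}x_i$. For a state $\omega$ with bit $v$ and a state $\omega'$ with payload $x'$, define
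\[
P(\omega,\omega')=\pi(\omega')\left(1+\tfrac13(2v-1)F(x')\right).
\]
Both $F$ and $2v-1$ have mean zero under $\pi$, so $P$ is stochastic and $\pi$ is stationary. Also $\Delta(1)=1/6<1/(2e)$.

The successive bits $v_1,v_2,\ldots$ are independent and fair. Given them, coordinate $i$ of payload $t+1$ has mean $\mu(2v_t-1)/3$ for $t\ge 1$ and $i_1\le i<i_2$, where
\[
\mu=\frac1k\,\E\Big|\sum_{i_1\le i<i_2}x_i\Big|\ge(3k)^{-1/2}
\]
by Khintchine's inequality. That coordinate occupies position $t(n+1)+v_1+\cdots+v_t+i+1$. Every other bit is fair given its position, and contributes nothing to $\beta_j$.

Let $Q_t(i)$ be the probability that a $\mathrm{Binomial}(t-1,1/2)$ variable equals $j-1-t(n+1)-i$, and let $Q=\sum_{t\ge1}Q_t$. Conditioning on $v_t$ gives a telescoping sum:
\begin{equation}\label{eq:tel}
\beta_j=\frac\mu6\sum_{t\ge1}\sum_{i_1\le i<i_2}\big(Q_t(i+1)-Q_t(i)\big)=\frac\mu6\big(Q(i_2)-Q(i_1)\big).
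\end{equation}

The function $Q_t$ is centered at $\xi_t=j-1-t(n+1)-(t-1)/2$, and consecutive centers are $n+3/2$ apart. Only indices $N-1\le t\le2N$ contribute on $[0,n]$. For these, Stirling's formula gives positive absolute constants $c_1,c_2,K_1$ with
\[
Q_t(i)\le K_1N^{-1/2}e^{-c_2(i-\xi_t)^2/N},\qquad\text{and}\qquad Q_t(i)\ge c_1N^{-1/2}\ \text{ if }|i-\xi_t|\le1.
\]
Some integer $i^*\in[0,n]$ is within $1$ of a center, so $Q(i^*)\ge c_1N^{-1/2}$.

Let $k$ be the least odd integer exceeding $A\sqrt N+1$, where $A$ is a large absolute constant. Since $N\le cM^2$, we have $k\le n/2$ when $c$ is small enough in terms of $A$. Then one of $i^*\pm k$, say $i'$, lies in $[0,n]$. It is at distance at least $k-1$ from every center, and the centers are more than $k$ apart. Hence
\[
Q(i')\le2K_1N^{-1/2}\sum_{u\ge1}e^{-c_2A^2u^2}\le\tfrac12c_1N^{-1/2}
\]
for a suitable $A$. Taking $\{i_1,i_2\}=\{i^*,i'\}$ in \eqref{eq:tel}, we find that $|\beta_j|$ is at least a constant multiple of $k^{-1/2}N^{-1/2}$, and hence of $N^{-3/4}$.
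\end{proof}

For these sources, \eqref{eq:claim} would predict a bias exponentially small in $M^2$ when $j$ is of order $M^3$. The true worst case there is of order $M^{-3/2}$.

\section{Future Directions}\label{Sec:Questions}

Theorems \ref{Thm:Upper} and \ref{Thm:Lower} agree in the leading constant for a fixed initial state. For a stationary start, Proposition \ref{Prop:Stat} leaves a gap of a factor of four.

\begin{question}
What is the largest limiting value of $\bar\beta\sqrt{L/(2\ln L)}$ over sequences of sources with $X_1\sim\sigma$ and $L\to\infty$?
\end{question}

The bounds of Section \ref{Sec:Doeblin} match only for bounded $M-m$ and for $j$ up to order $M^3$. Beyond that range, codes in which one of the lengths is very rare are natural candidates for the worst case.

\begin{question}
Under Doeblin's condition, what is the worst-case order of $|\beta_j|$ for $j>M^3$? For $j\le M^3$, does the bound $O((M/j)^{3/4})$ hold when only $M/m$ is bounded?
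\end{question}

Finally, our constructions choose the chain and the code together. In the intended use of ENCORE, the states are long blocks from one fixed model.

\begin{question}
For blocks drawn from a fixed Markov chain with positive transitions, encoded by the canonical Huffman code, how does $|\beta_j|$ depend on $j$ and the block length?
\end{question}

\end{document}
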